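\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sech}{\operatorname{sech}}

\title{The Worst-Case Price of Tuning the Measure Transformed\\ Quasi Score Test on Its Own Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how far the asymptotic guarantees of the measure transformed Gaussian quasi score test (MT-GQST) survive its data-driven tuning, which selects the width of a Gaussian weight by minimizing the spectral norm of an empirical error-covariance. For any $M$ candidate widths and nominal level $\alpha$, the worst-case asymptotic size over regular models of unrestricted observation dimension is exactly $1-(1-\alpha)^M$, as if the most significant of $M$ independent tests had been reported. With two or more parameters, there are also regular models in which every candidate has local power $\beta$ and the tuned test has local power $\beta^M$. We then treat near-field location mismatch detection for a BPSK source in compound-Gaussian noise, under a non-degeneracy condition on the geometry. If the widths range over an interval of logarithmic length $L\ge1$, the worst-case asymptotic size over noise laws and signal powers has exact order $L\alpha\sqrt{\log(1/\alpha)}$ as $\alpha\to0$, and it tends to one as $L\to\infty$ for fixed $\alpha$. All the lower bounds use models in which several widths are equally good. In the array problem, deleting one term from the empirical Hessian restores the nominal asymptotic size.
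\end{abstract}

\section{Introduction}

The Gaussian quasi score test needs only the mean and covariance of the data, but it is sensitive to heavy tails. The MT-GQST of Todros \cite{T16,T17} addresses this by first reweighting the data with a non-negative MT-function, as in the estimator of \cite{TH}. For each fixed MT-function, its statistic is asymptotically chi-squared under the null hypothesis, and its local power is governed by a sandwich error-covariance. The test that is recommended and simulated in \cite{T16} has one more step. It chooses the MT-function, on the sample being tested, to minimize the spectral norm of the empirical error-covariance. The limit theorems of \cite{T16} do not cover this step.

Tuning by estimated variance goes back to Jaeckel \cite{Jaeckel}. Under standard conditions it is harmless when the selected value converges to a single limit \cite[Theorem 3]{Portier}. Without such convergence, selection can invalidate inference \cite{LP,AKM}, and correlation between moments and their estimated covariance is a known source of bias \cite{AS}. The closest results known to us are two recent ones. Stensrud \cite{Stensrud} gives a finite-sample example in which reporting the smallest standard error lowers coverage, by an amount that shrinks as the sample grows. Hoshino and Nakano \cite{HN} show that ranking two control groups can bring the size of a test near $1-(1-\alpha)^2$, in a Gaussian model where the loadings of the errors on the ranking variables are free parameters. In the MT-GQST, the statistics and the selection criterion are all computed from the same transformed moments. We know of no earlier worst-case analysis of this rule.

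We first show that, for any $M$ widths, the rule can imitate outright selection of the most significant among $M$ independent statistics. This is the worst size distortion that any rule can produce. With at least two parameters it can also select the least significant statistic, although its purpose is to maximize power. These examples are built for the purpose, in an observation dimension that grows with $M$.

We next turn to the near-field array model of \cite{T16}, where only the signal power and the noise law can be varied. Under a geometric condition that holds in the configuration simulated there, we obtain upper and lower bounds of matching order for the worst-case size. The lower bounds arise at low signal-to-noise ratio, for noise arbitrarily close to $K$-distributed noise of shape two. We trace the failure to the curvature of the range and bearing coordinates, and we remove it.

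Section \ref{Rev} recalls the test. Section \ref{Gen} treats general models, Section \ref{Arr} treats the array model, and Section \ref{Con} concludes. The proofs are in the appendices.

\section{The tuned MT-GQST: Review}
\label{Rev}

Let $X_1,\dots,X_N\in\C^p$ be i.i.d.\ with law $P_\theta$, where $\theta$ lies in a compact set $\Theta\subset\R^m$. We test $H_0:\theta=\theta_0$ for an interior point $\theta_0$. Expectations without a subscript are taken under $H_0$. The Gaussian MT-function of width $\omega$ is
\[
u_s(x)=\exp(-s\|x\|^2),\qquad s=\omega^{-2}.
\]
The MT-mean and MT-covariance are the mean and covariance of the probability measure proportional to $u_s\,dP_\theta$. Let $\phi_s(x;\theta)$ be the circular complex Gaussian density with these moments. Let $\psi_s(x)$ and $\Gamma_s(x)$ be the gradient and Hessian of $\log\phi_s(x;\theta)$ in $\theta$ at $\theta_0$. Then $\E[u_s\psi_s]=0$. Put
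\[
F_s=-\E[u_s\Gamma_s],\qquad G_s=\E[u_s^2\psi_s\psi_s^T],\qquad R_s=F_s^{-1}G_sF_s^{-1}.
\]
Replacing expectations by sample averages gives $\hat F_s$, $\hat G_s$ and $\hat R_s$. For a compact set $\cS\subset(0,\infty)$ of candidates, define
\begin{equation}
\label{rule}
\eta_s=\frac1{\sqrt N}\sum_{n=1}^Nu_s(X_n)\psi_s(X_n),\qquad
T_s=\eta_s^T\hat G_s^{-1}\eta_s,\qquad
\hat s=\arg\min_{s\in\cS}\|\hat R_s\|.
\end{equation}
Here $\|\cdot\|$ is the spectral norm, and the smallest minimizer is taken if there are several. The \emph{tuned test} rejects when $T_{\hat s}>t$. Its nominal level is $\alpha=\Pr[\chi^2_m>t]$, and its \emph{asymptotic size} in a given model is $\limsup_N\Pr[T_{\hat s}>t]$ under $H_0$. A candidate is \emph{optimal} if it minimizes $\|R_s\|$ over $\cS$.

We call a model \emph{regular} if, for every candidate, $F_s$ and the MT-covariance are non-singular and conditions (A-1)--(A-7) of \cite{T16} hold. These require that:
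\begin{itemize}
\item $\E_\theta[u_s\psi_s]\ne0$ for $\theta\neq\theta_0$, and $\E_\theta[u_s^2\psi_s\psi_s^T]$ is non-singular;
\item the MT-moments are twice continuously differentiable, and $G_s$, as a function of the null value, is bounded and non-singular;
\item $\E_\theta[u_s^4(1+\|X\|^8)]$ and the Fisher information are bounded, and the density is continuous in $\theta$.
\end{itemize}
For a \emph{fixed} $s$, \cite[Proposition 3 and Theorem 1]{T16} state that $T_s$ converges in law to $\chi_m^2$ under $H_0$, and to $\chi^2_m(h^TR_s^{-1}h)$ under the local alternatives $\theta=\theta_0+h/\sqrt N$.

\section{Worst-case performance in regular models}
\label{Gen}

Fix $m\ge1$, $M\ge2$ and any distinct positive numbers $s_1,\dots,s_M$. Let $\cS=\{s_1,\dots,s_M\}$.

\begin{Theorem}[Size and local power after tuning]
\label{Th1}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\alpha\in(0,1)$, the supremum of the asymptotic size of the tuned test over regular models is
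\[
1-(1-\alpha)^M.
\]
It is approached by models with bounded observations in dimension $p=Mm(m+3)/2$.
\item[(b)] If $m\ge2$, there is a regular model in the same dimension in which $R_s=I$ for all $s\in\cS$ and, for every $h\in\R^m$, under $\theta=\theta_0+h/\sqrt N$,
\[
T_{\hat s}\xrightarrow{D}\min_{1\le j\le M}\|Z_j+h\|^2,
\]
with independent $Z_j\sim\mathcal N(0,I_m)$. Each candidate thus has local power $\beta=\Pr[\chi^2_m(\|h\|^2)>t]$, while the tuned test has local power $\beta^M$.
\end{enumerate}
[Proved in Appendix \ref{AppA}.]
\end{Theorem}

Part (b) is sharp to first order as $\beta\to1$. By the union bound, no rule that selects among $M$ tests of power $\beta$ can miss with probability above $M(1-\beta)$, and $1-\beta^M\sim M(1-\beta)$.

For a grid of 30 widths, part (a) allows a nominal level of $0.01$ to become an asymptotic size of $0.26$. In part (b), a power of $0.9$ becomes about $0.04$. The widths may be arbitrarily close to one another.

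\section{Location mismatch detection}
\label{Arr}

\subsection{The array model}

As in \cite{T16}, a uniform linear array with $p\ge3$ sensors and spacing $d$ observes a source of wavelength $\lambda$ at range $r$ and bearing $\vartheta$. With $\theta=(r,\vartheta)$ and $|\vartheta_0|<\pi/2$,
\begin{equation}
\label{model}
X=S\,a(\theta)+\sqrt\tau\,W,\qquad [a(\theta)]_k=e^{i(\zeta_1k+\zeta_2k^2)},\quad k=0,\dots,p-1.
\end{equation}
The electrical angles are $\zeta_1=-2\pi d\sin\vartheta/\lambda$ and $\zeta_2=\pi d^2\cos^2\vartheta/(\lambda r)$; we take the Fresnel phase as exact. The signal $S=\pm\sigma_S\neq0$ has equiprobable signs, $W\sim\mathcal{CN}(0,I)$, and the texture $\tau>0$ has an arbitrary law. These three are independent.

Put $b=a/\sqrt p$ and $A=p\sigma_S^2$. The MT-mean is zero, and the MT-covariance is a combination of $bb^H$ and $I$ with positive coefficients that do not depend on $\theta$. Hence, up to a positive factor that cancels in (\ref{rule}), $\psi_s$ and $\Gamma_s$ are the gradient $\psi$ and Hessian $\Gamma$ of $|X^Hb(\theta)|^2$ at $\theta_0$ \cite{T16}. We drop this factor.

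Let $D$ be the Jacobian of $\zeta=(\zeta_1,\zeta_2)$ at $\theta_0$, which is invertible. Let $\psi^\zeta$ and $\Gamma^\zeta$ be the gradient and Hessian of $|X^Hb|^2$ with respect to $\zeta$. The chain rule gives
\begin{equation}
\label{split}
\psi=D^T\psi^\zeta,\qquad
\Gamma=\Gamma^\circ+\sum_{l=1}^2\psi^\zeta_l\,\nabla^2\zeta_l(\theta_0),\qquad
\Gamma^\circ=D^T\Gamma^\zeta D.
\end{equation}
The sum in (\ref{split}) has mean zero, but it feeds the score into the selection criterion.

Let $J=2D^T\mathrm{Cov}(k,k^2)D$, where $\mathrm{Cov}(k,k^2)$ is the covariance matrix of the pair $(k,k^2)$ for $k$ uniform on $\{0,\dots,p-1\}$. The matrix $J$ is positive definite. We use the following condition.
\begin{itemize}
\item[(G)] The smallest eigenvalue $\lambda_J$ of $J$ is simple, and its unit eigenvector $v$ satisfies $v^T\nabla^2\zeta_l(\theta_0)v\ne0$ for some $l$.
\end{itemize}
The configuration of \cite{T16} has $p=8$, $d=\lambda/4=0.25$ and $\theta_0=(1.5,0)$, in metres and radians. There $J$ is proportional to $\left(\begin{smallmatrix}53&126\\126&324\end{smallmatrix}\right)$, and $v^T\nabla^2\zeta_2v=2\zeta_2(v_1^2/r_0^2-v_2^2)$. Neither $(3,2)$ nor $(3,-2)$ is an eigenvector of $J$, so (G) holds.

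\subsection{Worst-case size}

The widths now range over an interval $[\omega_-,\omega_+]$. Thus $\cS=[\omega_+^{-2},\omega_-^{-2}]$, and we put $L=\log(\omega_+/\omega_-)$. Since $m=2$, the nominal level is $\alpha=e^{-t/2}$.

\begin{Proposition}[Finitely many optimal widths]
\label{Pr1}
Assume (\ref{model}) and (G). If exactly $M$ widths are optimal, the asymptotic size is $\alpha$ for $M\le2$. For $M\ge2$ it is at most $M\alpha/2$, and its ratio to $\alpha$ tends to $M/2$ as $\alpha\to0$.

Every non-empty finite subset of $[\omega_-,\omega_+]$ is the set of optimal widths for some signal power and texture law. The ratio of the texture density to a gamma density of shape two can be made uniformly as close to one as desired. [Proved in Appendix \ref{AppB}.]
\end{Proposition}

Let $\alpha^*(t)$ be the supremum of the asymptotic size over all signal powers and all texture laws.

\begin{Theorem}[Exact order of the worst-case size]
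\label{Th2}
Assume (\ref{model}), (G) and $L\ge1$. There are constants $K,K'>0$, depending only on the array and on $\theta_0$, with the following properties.
\begin{enumerate}
\item[(a)] For all $t>0$, \ $\alpha^*(t)\le\alpha\Big(1+\sqrt{(p+3)L(1+2L)\,t/(2\pi)}\Big)$.
\item[(b)] For $t\ge16K^2L^2$, \ $\alpha^*(t)\ge\alpha L\sqrt t/(24K)$.
\item[(c)] As $L\to\infty$, \ $\alpha^*(K'\log L)\to1$ and $\alpha^*(3\log L)\to0$.
\end{enumerate}
[Proved in Appendix \ref{AppC}.]
\end{Theorem}

By (a) and (b), the worst-case size has order $L\alpha\sqrt{\log(1/\alpha)}$ as $\alpha\to0$. In particular, for the array and the interval $[1,30]$ used in \cite{T16}, no constant multiple of the nominal level bounds the size at all levels. By (c), a threshold that keeps the worst-case size at a fixed level must grow like $\log\log(\omega_+/\omega_-)$, and this order suffices.

The lower bounds use the textures of Proposition \ref{Pr1}. These satisfy $\E[1/\tau]<\infty$, so the Fisher information is finite, and the models are regular on a small neighbourhood of $\theta_0$. The lower bounds also apply when the supremum over models is taken before the limit in $N$. The upper bounds concern each fixed model. When the optimal width is unique the asymptotic size is $\alpha$, so we make no claim against the particular simulations of \cite{T16}.

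\subsection{A corrected selection rule}

Let $\hat s^\circ$ be defined as in (\ref{rule}), with $\Gamma^\circ$ in place of $\Gamma$ in $\hat F_s$. This amounts to using a covariant Hessian, a device known from invariant Wald tests \cite{CMS}. It is also related to Kleibergen's decorrelation of a Jacobian from the moments \cite{Kl}.

\begin{Proposition}[Validity after correction]
\label{Pr2}
In model (\ref{model}), for every signal power and texture law, $T_{\hat s^\circ}\xrightarrow{D}\chi^2_2$ under $H_0$. If the model is also differentiable in quadratic mean at $\theta_0$, then $T_{\hat s^\circ}\xrightarrow{D}\chi^2_2(h^TR_*^{-1}h)$ under $\theta=\theta_0+h/\sqrt N$. Here $R_*$ is the common value of $R_s$ at the optimal widths. [Proved in Appendix \ref{AppD}.]
\end{Proposition}

\section{Conclusion}
\label{Con}

The limit laws of the MT-GQST do not extend to its tuned version under the original regularity conditions. In general models, tuning can inflate the size as much as any selection rule can. In the near-field array model the worst-case inflation is of order $L\sqrt{\log(1/\alpha)}$, and a change of one term removes it. The sharp constant in Theorem \ref{Th2} remains open.

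\appendix
\section*{Appendices}

\section{Proof of Theorem \ref{Th1}}
\label{AppA}

The following lemma, proved in Appendix \ref{AppE}, lets us prescribe the weighted scores and Hessians of all candidates at once.

\begin{Lemma}
\label{L1}
Let $Y\in\R^m$ be a bounded random vector and $\Phi$ a bounded random symmetric $m\times m$ matrix, with $\E Y=0$ and $\E\Phi=I$. Suppose that the $m(m+3)/2$ variables $Y_k$ and $\Phi_{kl}$, $k\le l$, have a non-singular covariance matrix. Then there are constants $c_j>0$ and a regular model with bounded observations, $p=Mm(m+3)/2$ and $\theta_0=0$, such that under $H_0$ the pairs
\[
(Y^{(j)},\Phi^{(j)})=c_j^{-1}u_{s_j}(X)\big(\psi_{s_j}(X),-\Gamma_{s_j}(X)\big),\qquad j=1,\dots,M,
\]
are independent copies of $(Y,\Phi)$. Moreover, $\E_\theta Y^{(j)}=\theta$, and $dP_\theta/dP_0=1+O(\|\theta\|)$ uniformly in $x$.
\end{Lemma}

The constants $c_j$ cancel in $T_{s_j}$ and $\hat R_{s_j}$, so we omit them and index the candidates by $j$. Below, $Y$ has a Lebesgue density and $\Phi-\frac12YY^T$ is affine in $Y$. Every non-trivial linear combination of the $Y_k$ and $\Phi_{kl}$ is then a non-constant polynomial in $Y$, so the covariance hypothesis holds.

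\paragraph{Upper bound in (a).}
Under $H_0$ the vectors $\hat G_j^{-1/2}\eta_j$ converge to jointly Gaussian vectors $Z_j$, each with law $\mathcal N(0,I)$. The Gaussian correlation inequality \cite{Royen} states that $\mu(B_1\cap B_2)\ge\mu(B_1)\mu(B_2)$ for a centred Gaussian measure $\mu$ and symmetric convex sets $B_1,B_2$. Therefore the asymptotic size is at most $\Pr[\max_j\|Z_j\|^2\ge t]\le1-(1-\alpha)^M$.

\paragraph{Lower bound in (a).}
Let $Y$ be bounded and centred, with a density and with covariance $G=\mathrm{diag}(1,\frac14,\dots,\frac14)$. Apply Lemma \ref{L1} with $\Phi=I+\frac12(YY^T-G)$. Write $\hat G_j=G+\Delta_j$, where $\Delta_j=O_P(N^{-1/2})$. Then $\hat F_j=I+\Delta_j/2$, and exactly
\[
\hat R_j-I=\hat F_j^{-1}\big(G-I-\tfrac14\Delta_j^2\big)\hat F_j^{-1}.
\]
The largest eigenvalue of $G-I$ is zero. It is simple, and its eigenvector is the first unit vector $e_1$. So the middle factor has largest eigenvalue $-\frac14\|\Delta_je_1\|^2+O_P(N^{-2})$. Congruence by $\hat F_j^{-1}$ multiplies this eigenvalue by $1+O_P(N^{-1/2})$. Hence
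\[
4N(1-\|\hat R_j\|)=\|\sqrt N\Delta_je_1\|^2+o_P(1).
\]
Let $(Z_j,Z_j')$ be independent centred Gaussian pairs with the covariance of $(G^{-1/2}Y,\;Y_1Y-e_1)$. The size converges to
\begin{equation}
\label{lim1}
\Pr\big[\|Z_{j^*}\|^2>t\big],\qquad j^*=\arg\max_j\|Z_j'\|,
\end{equation}
where the maximizer is almost surely unique.

Now define $Y^0$ as follows. With probability $2/3$ it equals $-e_1/\sqrt2$. With probability $1/3$ its first coordinate is $\sqrt2$ and its other coordinates are independent fair signs times $\sqrt3/2$. This vector is centred, has covariance $G$, and satisfies
\[
Y_1^0Y^0-e_1=G^{-1/2}Y^0/\sqrt2 .
\]
Take $Y=\sqrt{1-\delta^2}\,Y^0+\delta G^{1/2}Y'$, where $Y'$ is independent of $Y^0$ and uniform on $[-\sqrt3,\sqrt3]^m$. As $\delta\downarrow0$, the law of $(Z_j,Z_j')$ tends to that of $(Z_j,Z_j/\sqrt2)$. By the continuous mapping theorem, (\ref{lim1}) tends to $\Pr[\max_j\|Z_j\|^2>t]=1-(1-\alpha)^M$.

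\paragraph{Part (b).}
For $y=(y_1,y')\in\R\times\R^{m-1}$ put
\[
B(y)=\begin{pmatrix}y_1&y'^T\\y'&-y_1I_{m-1}\end{pmatrix}.
\]
Its eigenvalues are $\pm\|y\|$ and, if $m>2$, also $-y_1$. Let $Y$ be uniform on $[-\sqrt3,\sqrt3]^m$, and apply Lemma \ref{L1} with $\Phi=\frac12(I+YY^T)-B(Y)$. Then $R_j=I$.

Let $\bar Y_j$ be the sample mean of $Y^{(j)}$, and write $\hat G_j=I+\Delta_j$. Under $\theta=h/\sqrt N$, the last assertion of the lemma and the Lindeberg theorem give $\Delta_j=O_P(N^{-1/2})$ and $(\sqrt N\bar Y_j)_j\xrightarrow{D}(Z_j+h)_j$, with independent $Z_j$. Since $\hat F_j=I+\Delta_j/2-B(\bar Y_j)$, we have $\hat R_j=I+2B(\bar Y_j)+O_P(1/N)$. Thus
\[
\|\hat R_j\|=1+2\|\bar Y_j\|+O_P(1/N),\qquad T_j=N\|\bar Y_j\|^2+o_P(1).
\]
With probability tending to one, the rule selects the smallest $T_j$. \qed

\section{Proof of Proposition \ref{Pr1}}
\label{AppB}

Define
\begin{equation}
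\label{fg}
w_s(\tau)=\frac{e^{-sA/(1+s\tau)}}{(1+s\tau)^{p+2}},\qquad
q_s(\tau)=\tau^2+\frac{A\tau}{1+s\tau},\qquad
f(s)=\E w_s,\qquad g(s)=\E[w_sq_s].
\end{equation}
Appendix \ref{AppF} shows that
\begin{equation}
\label{pop}
F_s=Af(s)J,\qquad \E[u_s\psi\psi^T]=g(s)J,\qquad
R_s=\frac{\rho(s)}{A^2}J^{-1},\quad\text{where }\rho(s)=\frac{g(2s)}{f(s)^2}.
\end{equation}
The optimal set $\cM$ therefore consists of the minimizers of $\rho$ on $\cS$. Put
\[
c(s,s')=g(s+s')/\sqrt{g(2s)g(2s')}.
\]
By (\ref{pop}) and the strict Cauchy--Schwarz inequality, $c(s,s')<1$ for $s\ne s'$. The next two lemmas assume (G) and are proved in Appendix \ref{AppE}.

\begin{Lemma}
\label{L2}
There are a vector $\kappa\ne0$, depending only on the array and $\theta_0$, and independent centred Gaussian processes $Z(s)\in\R^2$ and $\Xi(s)\in\R$, with $\E[Z(s)Z(s')^T]=c(s,s')I$, such that the following hold.
\begin{enumerate}
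\item[(i)] The asymptotic size is at most $\Pr[\max_{s\in\cM}\|Z(s)\|^2\ge t]$.
\item[(ii)] If $\cM$ is finite, the size converges to $\Pr[\|Z(s^*)\|^2>t]$, where $s^*$ is the almost surely unique minimizer over $\cM$ of $C(s)=\kappa^TZ(s)+\Xi(s)$.
\end{enumerate}
\end{Lemma}

\begin{Lemma}
\label{L3}
Let $s_j=e^{-2x_j}$, $j=1,\dots,M$, be distinct points of $\cS$. There is a sequence of signal powers and texture densities for which $\cM=\{s_1,\dots,s_M\}$ and
\[
\big(Z(s_j),\Xi(s_j)\big)_j\xrightarrow{D}\big((\xi_1(x_j),\xi_2(x_j)),\ \gamma_0\,\xi_0(x_j)\big)_j.
\]
Here $\xi_0,\xi_1,\xi_2$ are independent centred stationary Gaussian processes with covariance function $\sech^4x$, and $\gamma_0\geq0$ depends only on the array and $\theta_0$. Along the sequence, the ratio of the texture density to a gamma density of shape two, with varying scale, tends uniformly to one.
\end{Lemma}

Lemma \ref{L3} gives the existence assertion of the proposition. For the rest we use Lemma \ref{L2}(ii); the case $M=1$ is immediate.

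Let $M\ge2$. The map $(Z,\Xi)\mapsto(-Z,-\Xi)$ preserves the law and the event $\{\|Z(s_j)\|^2>t\}$. It sends $\{s^*=s_j\}$ to the event that $s_j$ maximizes $C$, which is almost surely disjoint from it. Hence $\Pr[s^*=s_j,\ \|Z(s_j)\|^2>t]\le\alpha/2$, with equality if $M=2$.

Next, for $i\ne j$,
\[
C(s_i)-C(s_j)=-\big(1-c(s_i,s_j)\big)\kappa^TZ(s_j)+\epsilon_{ij},
\]
where the $\epsilon_{ij}$ are jointly independent of $Z(s_j)$. Given $\|Z(s_j)\|^2>t$, the variable $\kappa^TZ(s_j)$ is symmetric, and its modulus tends to infinity in probability as $t\to\infty$. The conditional probability of $\{s^*=s_j\}$ therefore tends to $1/2$. Summing over $j$ completes the proof. \qed

\section{Proof of Theorem \ref{Th2}}
\label{AppC}

\paragraph{Part (a).}
Let $s_1$ and $s_2$ be the smallest and largest points of $\cM$, and put $\ell=\log(s_2/s_1)\le2L$. By Lemma \ref{L2} we may assume $s_1<s_2$. The function $\Lambda=\log g$ is convex, because by (\ref{pop}) $g$ is the Laplace transform of a positive measure. Each coordinate of $Z$ is smooth and has unit variance, and its derivative has variance $\Lambda''(2s)$. The upcrossing bound for a chi-squared process with two degrees of freedom \cite{Davies} gives
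\begin{equation}
\label{rice}
\Pr\Big[\max_{[s_1,s_2]}\|Z\|^2\ge t\Big]\le e^{-t/2}\Big(1+\sqrt{\frac t{2\pi}}\int_{s_1}^{s_2}\sqrt{\Lambda''(2s)}\,ds\Big).
\end{equation}
Over the whole of $\cS$ this integral need not be bounded in terms of $p$ and $L$. We show that it is so bounded between two optimal points.

Let $\tilde\E$ and $\widetilde{\mathrm{Cov}}$ refer to the texture law reweighted by $w_s$, so that $g/f=\tilde\E q_s$. Differentiating (\ref{fg}) gives
\[
(g/f)'=\tilde\E[\partial_sq_s]-(p+2)\widetilde{\mathrm{Cov}}\Big(q_s,\frac\tau{1+s\tau}\Big)+\widetilde{\mathrm{Cov}}\Big(q_s,\frac{-A}{(1+s\tau)^2}\Big).
\]
We have $\partial_sq_s\ge-q_s/s$. The first covariance is at most $\tilde\E q_s/s$, since $0\le\tau/(1+s\tau)\le1/s$. The second is non-negative, since both of its arguments increase with $\tau$. Thus $(\log(g/f))'\ge-(p+3)/s$.

Since $\log\rho(s)=\Lambda(2s)-2\Lambda(s)+2\log(g/f)(s)$, it follows that
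\begin{equation}
\label{key}
\int_s^{2s}\Lambda''(y)\,dy\le\frac{p+3}s+\frac12(\log\rho)'(s).
\end{equation}
Optimality gives $\rho(s_1)=\rho(s_2)$ and $\rho'(s_2)\le0$. Integrate (\ref{key}) over $[s_1,s_2]$, and add $s_2$ times (\ref{key}) at $s=s_2$:
\[
\int_{s_1}^{s_2}\!\int_s^{2s}\Lambda''(y)\,dy\,ds+s_2\int_{s_2}^{2s_2}\Lambda''(y)\,dy\le(p+3)(\ell+1).
\]
Every $y\in[2s_1,2s_2]$ receives weight at least $y/2$ on the left: from the first term if $y\le s_2$, and from the second otherwise. Hence $\int_{2s_1}^{2s_2}y\Lambda''(y)\,dy\le2(p+3)(\ell+1)$. By Cauchy--Schwarz,
\[
\int_{s_1}^{s_2}\sqrt{\Lambda''(2s)}\,ds\le\tfrac12\sqrt{2(p+3)(\ell+1)\ell}\le\sqrt{(p+3)L(1+2L)}.
\]
Lemma \ref{L2}(i) and (\ref{rice}) now prove (a), and with it the second limit in (c).

\paragraph{Reduction for the lower bounds.}
Rotate coordinates so that $\kappa=(-\|\kappa\|,0)$. Put $\gamma=\gamma_0/\|\kappa\|$ and $Y=\xi_1+\gamma\xi_0$. Let $\mathcal X$ be any finite subset of an interval of length $L$. Lemmas \ref{L2} and \ref{L3}, stationarity and the continuous mapping theorem give
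\begin{equation}
\label{red}
\alpha^*(t)\ge\Pr\big[\xi_1(x^*)^2+\xi_2(x^*)^2>t\big],\qquad x^*=\arg\max_{x\in\mathcal X}Y(x).
\end{equation}

\paragraph{Part (b).}
Write
\[
Y(x)-Y(0)=-(1-\sech^4x)\,\xi_1(0)+\epsilon(x).
\]
The process $\epsilon$ is independent of $(\xi_1(0),\xi_2(0))$. It is smooth and vanishes at $0$. It is almost surely $o(|x|)$ at infinity, by the Borel--Cantelli lemma, because the suprema of $|Y|$ over unit intervals are identically distributed and integrable. So there is a $K>0$, depending only on $\gamma$, such that with probability at least $1/2$ we have $|\epsilon(x)|<K|x|$ for all $x\ne0$.

Let $\mathcal X$ be a grid of spacing $\delta=4K/\sqrt t\le1/L$ with at least $L/\delta$ points. By stationarity, any chosen grid point may be taken as the origin. With probability $\alpha/3$, the vector $(\xi_1(0),\xi_2(0))$ has squared norm above $t$ and makes an angle of at most $\pi/3$ with the positive first axis. In that case $\xi_1(0)\ge\sqrt t/2$. Since $1-\sech^4x\ge\tanh^2x\ge\frac12\min(x^2,1)$, we get for $\delta\le|x|\le L$
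\[
(1-\sech^4x)\,\xi_1(0)\ge\frac{\sqrt t}4|x|\min(|x|,1/|x|)\ge K|x|.
\]
Each grid point is therefore both selected and rejecting with probability at least $\alpha/6$. These events are disjoint, so (\ref{red}) is at least $L\alpha/(6\delta)$. This is (b).

\paragraph{Part (c).}
Let $\mathcal X$ be a grid of unit spacing with $\lfloor L\rfloor+1$ points. The correlations of $Y$ on it are below $1/2$. By Slepian's lemma \cite{Slepian}, $\max_{\mathcal X}Y/\sqrt{1+\gamma^2}$ stochastically dominates the maximum of as many standard normal variables with common correlation $1/2$. That maximum is $(1+o_P(1))\sqrt{\log L}$.

The process $\xi_1-Y/(1+\gamma^2)$ is independent of $Y$ and has variance at most one. Hence
\[
\xi_1(x^*)\ge(1-o_P(1))\sqrt{\log L/(1+\gamma^2)}.
\]
By (\ref{red}), we may take $K'=1/(2+2\gamma^2)$. \qed

\section{Proof of Proposition \ref{Pr2}}
\label{AppD}

We use the involution $\iota$ of Appendix \ref{AppF} and the conditioning argument for symmetric data of \cite{Efron}. Since $\E[u_s\psi]=0$, replacing $\Gamma$ by $\Gamma^\circ$ leaves $F_s$ unchanged. The uniform law of large numbers and (\ref{pop}) then give $R_{\hat s^\circ}\to R_*$ in probability.

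The functions $u_s$, $\Gamma^\circ$ and $\psi\psi^T$ are even under $\iota$. So $\hat s^\circ$ and $\hat G_{\hat s^\circ}$ are determined by the unordered pairs $\{X_n,\iota X_n\}$. Given these pairs, under $H_0$, the vector $\hat Z=\hat G_{\hat s^\circ}^{-1/2}\eta_{\hat s^\circ}$ is a sum of fixed vectors multiplied by independent fair signs. Its conditional covariance is $I$, and its largest summand is $O_P(N^{-1/2})$. The Lindeberg theorem gives $\hat Z\xrightarrow{D}\mathcal N(0,I)$, which is the first assertion.

Now assume differentiability in quadratic mean, with score $\dot\ell$. The score is odd, because $\iota$ exchanges the laws at $\zeta(\theta_0)\pm\Delta$. So the same conditional argument applies to the pair $(\hat Z,N^{-1/2}\sum_n\dot\ell(X_n))$. By (\ref{mean}),
\[
\E[u_s\psi\dot\ell^T]=\partial_\theta\E_\theta[u_s\psi]\big|_{\theta_0}=F_s,
\]
and $G_s^{-1/2}F_s=R_s^{-1/2}$ by (\ref{pop}). The conditional cross-covariance of the pair therefore converges to $R_*^{-1/2}$. Le Cam's third lemma \cite[Example 6.7]{vdV} gives $\hat Z\xrightarrow{D}\mathcal N(R_*^{-1/2}h,I)$ under the local alternatives. \qed

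\section{Proofs of the auxiliary lemmas}
\label{AppE}

\begin{proof}[Proof of Lemma \ref{L1}]
\emph{The null law.} Take independent copies $(Y^{(j)},\Phi^{(j)})$ of $(Y,\Phi)$ and an independent $Q$, uniform on $[1,2]$. Write $u_j=e^{-s_jQ}$. For a small $\varepsilon>0$, let $V\in\R^p$ list the variables $\varepsilon Y^{(j)}_k/u_j$ and $\varepsilon\Phi^{(j)}_{kl}/u_j$, $k\le l$, for all $j$.

Given $(Q,V)$, let $U$ have density $1+w^THw$ with respect to the uniform law on the unit sphere of $\R^p$, where
\[
H=\frac{p(p+2)}{2(Q-\|V\|^2)}\Big(\frac{\|V\|^2}pI-VV^T\Big).
\]
The matrix $H$ is traceless, and the density is positive for small $\varepsilon$. We have $\E[UU^T\mid Q,V]=I/p+2H/(p(p+2))$.

Put $W=\sqrt{Q-\|V\|^2}\,U$ and $X=V+iW$, and let $P_0$ be the law of $X$. Then $\|X\|^2=Q$, so $u_j=u_{s_j}(X)$. Also $P_0$ is invariant under conjugation, and $\E[XX^H\mid Q,V]=(Q/p)I$. The MT-mean $\mu_j$ is therefore real, and the MT-covariance is $\Sigma_j=\sigma_jI-\mu_j\mu_j^T$, with $\sigma_j=\E[u_jQ]/(p\E u_j)$. It is positive definite for small $\varepsilon$.

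\emph{The target moments.} Let $E_j$ be the $p\times m$ coordinate matrix with $E_j^TV=\varepsilon Y^{(j)}/u_j$. Let $e_{jkl}=e_{jlk}$ be the coordinate vector with $e_{jkl}^TV=\varepsilon\Phi^{(j)}_{kl}/u_j$. Then
\[
E_j^T\mu_j=0,\qquad \Sigma_jE_j=\sigma_jE_j,\qquad e_{jkl}^T\mu_j=\varepsilon\delta_{kl}/\E u_j.
\]
We prescribe the constant MT-covariance $\Sigma_j$ and the MT-mean
\[
\mu_j(\theta)=\mu_j+\gamma_j\Sigma_j\Big(E_j\theta-\tfrac12\sum_{k,l}e_{jkl}\theta_k\theta_l\Big),\qquad\gamma_j=\frac{\varepsilon}{\sigma_j\E u_j}.
\]
Differentiating the Gaussian log-density with these moments gives
\begin{align*}
\psi_{s_j}&=2\gamma_jE_j^T(V-\mu_j)=2\gamma_j\varepsilon\,Y^{(j)}/u_j,\\
[\Gamma_{s_j}]_{kl}&=-2\gamma_j^2\sigma_j\delta_{kl}-2\gamma_je_{jkl}^T(V-\mu_j)=-2\gamma_j\varepsilon\,\Phi_{kl}^{(j)}/u_j.
\end{align*}
This is the required form, with $c_j=2\gamma_j\varepsilon$. It remains to find one model with these moments for all $j$.

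\emph{Linear independence.} We claim that the bounded functions
\begin{equation}
\label{basis}
1,\qquad u_j,\qquad u_jV_k,\qquad u_j(V_kV_l+W_kW_l)\quad(k\le l)
\end{equation}
are linearly independent in $L^2(P_0)$. Suppose that $\sum_ju_j(a_j+d_j^TV+V^TS_jV+W^TS_jW)=a_0$ almost surely, with symmetric $S_j$.

Given $(Q,V)$, the vector $U$ has full support on the sphere. So $\sum_je^{-s_jQ}S_j$ is a multiple of $I$ for almost every $Q$. Distinct exponentials are linearly independent, so $S_j=\lambda_jI$, and the quadratic terms reduce to $\lambda_jQ$. Given $Q$, the vector $V$ has a non-singular covariance. So $\sum_je^{-s_jQ}d_j=0$, and every $d_j$ vanishes. Finally, the functions $1$, $e^{-s_jQ}$ and $Qe^{-s_jQ}$ are linearly independent on $[1,2]$. This proves the claim.

\emph{The model.} By the claim, there is a unique $f_\theta$ in the span of (\ref{basis}) such that $\E f_\theta=1$ and, for all $j$,
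\[
\E[f_\theta u_j]=\E u_j,\quad
\E[f_\theta u_jV]=\mu_j(\theta)\,\E u_j,\quad
\E[f_\theta u_j\,\mathrm{Re}(XX^H)]=\big(\Sigma_j+\mu_j(\theta)\mu_j(\theta)^T\big)\E u_j.
\]
It is a polynomial in $\theta$ with bounded coefficients, and $f_0=1$. On a small closed ball $\Theta$ it lies in $[\frac12,2]$, and we put $dP_\theta=f_\theta\,dP_0$.

Since $f_\theta$ is invariant under conjugation, the imaginary parts of the MT-moments vanish. The MT-moments are thus the prescribed ones, and $\E_\theta Y^{(j)}=\varepsilon^{-1}(\E u_j)E_j^T\mu_j(\theta)=\theta$. This gives the first regularity condition. The others follow from boundedness and continuity, after shrinking $\Theta$ if necessary.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
The functions $u_s\psi$, $u_s\Gamma$ and $u_s^2\psi\psi^T$ are bounded, and Lipschitz in $s\in\cS$ uniformly in $x$. Their empirical processes therefore converge jointly in $C(\cS)$ \cite[Example 19.7]{vdV}. In particular, $Z_N(s)=g(2s)^{-1/2}J^{-1/2}\eta_s$ converges to a process $Z$ with the stated covariance, and $T_s=\|Z_N(s)\|^2+o_P(1)$ uniformly in $s$.

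Define $C_N$ by
\begin{equation}
\label{CN}
\frac{\|\hat R_s\|}{\|R_s\|}=1+\frac{2\sqrt{\rho(s)}}{A\lambda_J\sqrt N}\,C_N(s).
\end{equation}
The largest eigenvalue of $R_s$ is simple, with eigenvector $v$. The delta method and (\ref{pop}) show that, up to a uniform $o_P(1)$, $C_N$ is the centred empirical process of
\[
\frac{u_s\,v^T\Gamma v}{\sqrt{g(2s)}}+\frac{Af(s)\,u_s^2(v^T\psi)^2}{2g(2s)^{3/2}}.
\]
By (\ref{split}), $v^T\Gamma v=v^T\Gamma^\circ v+\kappa^TJ^{-1/2}\psi$, where $\kappa=J^{1/2}D^{-1}(v^T\nabla^2\zeta_l\,v)_{l=1,2}$. This vector is non-zero by (G). So $C_N$ converges, jointly with $Z_N$, to $\kappa^TZ+\Xi$, where $\Xi$ is the Gaussian limit associated with
\begin{equation}
\label{even}
\frac{u_s\,v^T\Gamma^\circ v}{\sqrt{g(2s)}}+\frac{Af(s)\,u_s^2(v^T\psi)^2}{2g(2s)^{3/2}}.
\end{equation}
Under the involution of Appendix \ref{AppF}, the function (\ref{even}) is even and $u_s\psi$ is odd. Hence $\Xi$ and $Z$ are independent.

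Pass to an almost surely convergent representation. Comparing $\hat s$ with any $s\in\cM$ in (\ref{CN}) gives $\rho(\hat s)\to\min\rho$. Since $\rho(\hat s)\ge\rho(s)$, it also gives $\sqrt{\rho(\hat s)}\,C_N(\hat s)\le\sqrt{\rho(s)}\,C_N(s)$ for large $N$. Every limit point of $\hat s$ therefore lies in $\cM$ and minimizes $C$ over $\cM$. This proves (i). It also proves (ii), because for $s\ne s'$ the variance of $C(s)-C(s')$ is at least $2\|\kappa\|^2(1-c(s,s'))>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
The idea is to perturb an improper texture law for which all widths are tied.

\emph{The flat model.} Compute $f$, $g$ and $\rho$ from (\ref{fg}) with the unnormalized texture measure
\[
\tau e^{-\varepsilon\tau}\big(1+\varphi(\tau)\big)\,d\tau,\qquad\varepsilon\ge0,\quad A\ge0.
\]
Here $\varphi\in C[1,2]$ is extended by zero, and $\|\varphi\|_\infty<1$. For $\varepsilon>0$, normalizing the measure changes neither $\cM$ nor $c(s,s')$.

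At $(\varphi,\varepsilon,A)=(0,0,0)$ we have $f(s)=I_2s^{-2}$ and $g(s)=I_4s^{-4}$, where $I_n=\int_0^\infty y^{n-1}(1+y)^{-p-2}dy$. These integrals are finite because $p\ge3$. Thus $\rho$ equals a constant $\rho_0$, and
\begin{equation}
\label{sech}
c(e^{-2x},e^{-2x'})=\sech^4(x-x').
\end{equation}
Let $\mathcal H(\varphi,\varepsilon,A)=\log(\rho/\rho_0)\in C^2(\cS)$. The functions $f$ and $g$ are affine in $\varphi$. By dominated convergence, $\mathcal H$ and its derivative in $\varphi$ are jointly continuous, including at $\varepsilon=0$ and $A=0$. At the origin this derivative is
\[
(\mathcal K\varphi)(s)=\int_1^2k(s\tau)\varphi(\tau)\frac{d\tau}\tau,\qquad
k(y)=\frac{(2y)^4}{I_4(1+2y)^{p+2}}-\frac{2y^2}{I_2(1+y)^{p+2}}.
\]

\emph{The range of $\mathcal K$ is dense in $C^2(\cS)$.} Let $\nu$ be a continuous linear functional that annihilates the range. The real-analytic function $\tau\mapsto\nu(k(\tau\,\cdot))$ vanishes on $[1,2]$, and hence on $(0,\infty)$. The $C^2(\cS)$ norm of $k(\tau\,\cdot)$ is $O(\tau^2)$ at zero and $O(\tau^{2-p})$ at infinity. So we may integrate against $\tau^{z-1}d\tau$ for $|z|<1$, which gives
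\[
\nu(s\mapsto s^{-z})\int_0^\infty k(y)y^{z-1}dy=0.
\]
At $z=0$ the integral equals $1-2=-1$. The entire function $z\mapsto\nu(s\mapsto s^{-z})$ therefore vanishes near zero, and so everywhere. Thus $\nu$ annihilates all polynomials, and $\nu=0$. Density follows from the Hahn--Banach theorem.

\emph{Exact ties.} Let $\Pi h\in\R^{2M}$ list the values and first derivatives of $h$ at $s_1,\dots,s_M$. Let $\mathcal O$ be the set of $h\in\ker\Pi$ that have $h''(s_j)>0$ for all $j$ and are positive at every other point of $\cS$. This is a relatively open cone in $\ker\Pi$, and it contains $\prod_j(s-s_j)^2$.

By density, $\Pi\mathcal K$ is onto, so it is bijective on some $2M$-dimensional subspace $\mathcal E\subset C[1,2]$. Approximate $\prod_j(s-s_j)^2$ by elements of the range of $\mathcal K$, and correct the error in $\Pi$ by an element of $\mathcal E$. This yields $\varphi_*$ with $\mathcal K\varphi_*\in\mathcal O$.

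The implicit function theorem gives a continuous $\chi(\delta,\varepsilon,A)\in\mathcal E$, defined for small non-negative arguments, such that
\[
\Pi\mathcal H(\delta\varphi_*+\chi,\varepsilon,A)=0,\qquad\chi(\delta,0,0)=o(\delta).
\]
At $\varepsilon=A=0$ we have $\mathcal H=\delta\mathcal K\varphi_*+o(\delta)$, which lies in $\mathcal O$ for small $\delta>0$. For each such $\delta$, continuity keeps $\mathcal H$ in $\mathcal O$ for all sufficiently small $\varepsilon,A>0$. These parameters give a proper texture law and a non-zero signal with $\cM=\{s_1,\dots,s_M\}$.

\emph{The limiting covariance.} First let $A\to0$ with $\delta,\varepsilon>0$ fixed. The law of $X$ converges weakly to a spherical law, and the second term of (\ref{even}) tends to zero uniformly. In the limit $X=\sqrt Q\,U$, with $U$ uniform on the complex unit sphere and independent of $Q$.

Both $\psi$ and $v^T\Gamma^\circ v$ are quadratic forms in $X$. They have mean zero on the sphere, since $\E|U^Hb(\theta)|^2=1/p$ for all $\theta$. Hence $g(s+s')$ and $\E[u_su_{s'}(v^T\Gamma^\circ v)^2]$ are both multiples of $\E[e^{-(s+s')Q}Q^2]$, with factors that depend only on the array and $\theta_0$. The covariance of $\Xi$ therefore tends to $\gamma_0^2c(s,s')$, for a constant $\gamma_0$ of the required kind.

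Now let $\varepsilon\to0$, and then $\delta\to0$. The correlation $c$ tends to (\ref{sech}), and $\|\delta\varphi_*+\chi\|_\infty\to0$. A diagonal sequence proves the lemma.
\end{proof}

\section{Identities for the array model}
\label{AppF}

\paragraph{Moments.}
Given $(S,\tau)$, multiplying the law of $X$ by $u_s$ produces a measure of mass $(1+s\tau)^{-p}e^{-sA/(1+s\tau)}$. After normalization it is complex Gaussian, with mean $Sa(\theta)/(1+s\tau)$ and covariance $\tau(1+s\tau)^{-1}I$. Therefore
\begin{equation}
\label{mean}
\E_\theta\big[u_s|X^Hb(\theta')|^2\big]=Af(s)\,|b(\theta)^Hb(\theta')|^2+\text{a term free of }\theta,\theta'.
\end{equation}
Near $\theta_0$, $|b(\theta)^Hb(\theta')|^2=1-\frac12(\theta-\theta')^TJ(\theta-\theta')$ up to terms of third order. This gives $F_s=Af(s)J$.

Next, $\psi_l=2\,\mathrm{Re}\big(\overline{b^HX}\;\dot b_l^HX\big)$, where $b=b(\theta_0)$ and $\dot b_l$ is the component of $\partial_lb$ orthogonal to $b$. We have $2\dot b_k^H\dot b_l=J_{kl}$. Under the reweighted Gaussian law at $\theta_0$, the variables $\dot b_l^HX$ are centred, circular and independent of $b^HX$. So the second moment matrix of $\psi$ under that law is
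\[
\Big(\frac A{(1+s\tau)^2}+\frac\tau{1+s\tau}\Big)\frac\tau{1+s\tau}\,J=\frac{q_s(\tau)}{(1+s\tau)^2}\,J.
\]
Multiplying by the mass and averaging over $\tau$ gives $\E[u_s\psi\psi^T]=g(s)J$. Since $u_s^2=u_{2s}$, this proves (\ref{pop}).

\paragraph{Symmetry.}
The map $\iota x=\mathrm{diag}(a(\theta_0))^2\,\bar x$ is an antiunitary involution. It exchanges the steering vectors with electrical angles $\zeta(\theta_0)+\Delta$ and $\zeta(\theta_0)-\Delta$. Since $S$ is real and the noise is spherical, it also exchanges the corresponding laws of $X$, and it preserves $P_{\theta_0}$. Replacing $x$ by $\iota x$ in $|x^Hb|^2$ has the same effect as replacing $\Delta$ by $-\Delta$. Hence $\psi$ is odd under $\iota$, while $\Gamma^\circ$ and $u_s$ are even.

\begin{thebibliography}{99}
\bibitem{T16} K. Todros, ``Measure transformed quasi score test with application to location mismatch detection,'' arXiv:1610.08278, 2016.
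\bibitem{T17} K. Todros, ``Measure-transformed Gaussian quasi score test,'' in \emph{Proc. EUSIPCO}, 2017.
\bibitem{TH} K. Todros and A. O. Hero, ``Measure-transformed quasi maximum likelihood estimation,'' arXiv:1511.00237, 2015.
\bibitem{Jaeckel} L. A. Jaeckel, ``Some flexible estimates of location,'' \emph{Ann. Math. Statist.}, vol. 42, 1971.
\bibitem{Portier} F. Portier, ``Efficiency of Z-estimators indexed by the objective functions,'' arXiv:1509.04413, 2015.
\bibitem{LP} H. Leeb and B. M. P\"otscher, ``Model selection and inference: facts and fiction,'' \emph{Econometric Theory}, vol. 21, 2005.
\bibitem{AKM} I. Andrews, T. Kitagawa and A. McCloskey, ``Inference on winners,'' \emph{Quart. J. Econ.}, vol. 139, 2024.
\bibitem{AS} J. G. Altonji and L. M. Segal, ``Small-sample bias in GMM estimation of covariance structures,'' \emph{J. Bus. Econ. Statist.}, vol. 14, 1996.
\bibitem{Stensrud} M. J. Stensrud, ``Sample splitting for valid statistical inference in target trial emulations,'' arXiv:2604.26471, 2026.
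\bibitem{HN} T. Hoshino and R. Nakano, ``Valid tests and confidence intervals in difference-in-differences,'' arXiv:2610.01464, 2026.
\bibitem{CMS} F. Critchley, P. Marriott and M. Salmon, ``On the differential geometry of the Wald test with nonlinear restrictions,'' \emph{Econometrica}, vol. 64, 1996.
\bibitem{Kl} F. Kleibergen, ``Testing parameters in GMM without assuming that they are identified,'' \emph{Econometrica}, vol. 73, 2005.
\bibitem{Royen} T. Royen, ``A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions,'' \emph{Far East J. Theor. Stat.}, vol. 48, 2014.
\bibitem{Davies} R. B. Davies, ``Hypothesis testing when a nuisance parameter is present only under the alternative,'' \emph{Biometrika}, vol. 74, 1987.
\bibitem{Slepian} D. Slepian, ``The one-sided barrier problem for Gaussian noise,'' \emph{Bell Syst. Tech. J.}, vol. 41, 1962.
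\bibitem{Efron} B. Efron, ``Student's $t$-test under symmetry conditions,'' \emph{J. Amer. Statist. Assoc.}, vol. 64, 1969.
\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.
\end{thebibliography}

\end{document}
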